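\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\zon}{\{0,1\}^n}
\newcommand{\eps}{\epsilon}
\newcommand{\mintitle}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Approximation of Submodular Functions by Shallow Decision Trees:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of \citet{FKV13} that every submodular function $f:\zon\to[0,1]$ is within $\ell_2$-distance $\eps$ of a decision tree of depth $O(1/\eps^2)$ and rank at most $4/\eps^2$. By writing a uniform point of the cube as the OR of two independent sparser points, we show that the $\ell_2$ norms of the discrete derivatives of $f$ add up to less than $7$. It then suffices to query the variables whose derivatives have the largest norms. The proof needs no recursive decomposition and no pruning.

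The tree we obtain reads the same set of at most $4/\eps^2$ variables on every input. The argument therefore also removes the logarithm from the $O(\eps^{-2}\log(1/\eps))$ junta bound of \citet{FV16}. The resulting bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider how many bits of a uniformly random input must be read in order to estimate the value of a submodular function. Submodular functions are the set functions with diminishing marginal values; graph cuts, matroid ranks and coverage functions are standard examples. Their use as valuations led \citet{BH11} to ask whether they can be learned from examples, and \citet{GHRU11} met a similar question in private data release. Over the uniform distribution, learning algorithms for this class start from a theorem saying that each of its members is close to a simple function. The main result of Feldman, Kothari and Vondr\'ak is a theorem of this kind.

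\begin{theorem}[{\citealp[Theorem 1.1 and Corollary 1.3]{FKV13}}]
\label{th:main}
For every submodular $f:\zon\to[0,1]$ and every $\eps>0$, some decision tree $T$ with constant leaves, of rank at most $4/\eps^2$ and depth $O(1/\eps^2)$, satisfies $\|f-T\|_2\le\eps$.
\end{theorem}

In this note we prove Theorem~\ref{th:main} in under a page, assuming nothing beyond Parseval's identity.

\subsection{Our Results}
\label{sec:results}

\mintitle{Structural results:}
The proof rests on one inequality for the discrete derivatives $\partial_i f$ (definitions are in Section~\ref{sec:prelims}). Note that the norms in it are not squared.

\begin{lemma}
\label{lem:sum}
Every submodular $f:\zon\to[0,1]$ satisfies $\sum_{i=1}^n\|\partial_i f\|_2\le 4+2\sqrt2$.
\end{lemma}

If non-negative numbers have a bounded sum, then the squares of all but the $k$ largest add up to $O(1/k)$. So little is lost when we keep a set $J$ of $k$ variables and average $f$ over the others. We write $f_J$ for this average.

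\begin{theorem}
\label{th:junta}
For every submodular $f:\zon\to[0,1]$ and every integer $k\ge1$, there is a set $J\subseteq[n]$ with $|J|\le k$ and $\|f-f_J\|_2^2\le 3/k$.
\end{theorem}

Querying all the variables in $J$ gives Theorem~\ref{th:main} in a stronger form: the bound $4/\eps^2$ holds for the depth as well as the rank, and the queries are non-adaptive.

\mintitle{Comparison with the original proof:}
The argument of \citet{FKV13} has four steps.
\begin{enumerate}\itemsep0pt
\item A tree is grown recursively until the derivatives in every leaf are bounded from above, and its rank is bounded by induction.
\item A second tree is grown inside each leaf to bound the derivatives from below.
\item The variance in each of the resulting Lipschitz leaves is bounded using the Efron--Stein inequality and the self-bounding property of submodular functions.
\item Another induction shows that a tree of low rank can be cut off at small depth.
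\end{enumerate}
We keep the two basic facts used in step~3, and prove them in a few lines as \eqref{eq:average} and \eqref{eq:drop}. We apply them on the whole cube rather than leaf by leaf. The one-line estimate \eqref{eq:two} then makes both recursive constructions and both inductions unnecessary. In particular, we bypass two intermediate theorems of \citet{FKV13}, on exact representation with Lipschitz leaves and on pruning arbitrary low-rank trees. These have uses of their own, and we do not reprove them.

\mintitle{Applications and lower bound:}
Theorem~\ref{th:junta} shows that $f$ is $\eps$-close to a submodular function of $O(1/\eps^2)$ variables. It also gives the bounds on degree and spectral norm that \citet{FKV13} derive from their theorem (Section~\ref{sec:applications}). A folklore example shows that neither the number of variables nor the depth can be lowered by more than a constant factor (Section~\ref{sec:lower}).

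\subsection{Related Work}
\label{sec:related}

The decomposition into Lipschitz pieces behind the original proof is due to \citet{GHRU11}. From them we borrow the device of complementing the input to deal with negative derivatives. Inequality~\eqref{eq:drop} is the usual telescoping argument showing that submodular functions are self-bounding \citep{BLM00,Von10}. Approximation by polynomials of degree $O(1/\eps^2)$, which is weaker than approximation by trees of that depth, was first proved by \citet{CKKL12}.

Closest to our argument are two papers of Feldman and Vondr\'ak. \citet{FV16} approximate every submodular function by a junta on $O(\eps^{-2}\log(1/\eps))$ variables, which gives the depth bound of Theorem~\ref{th:main} up to a logarithm. They select variables iteratively according to their marginal values on sparse random sets, and pass to the uniform distribution with the boosting lemma of \citet{GV06}. They then take a union bound over the remaining variables, apply concentration, and repeat the whole reduction to remove the dependence on $n$. \citet[Lemma 4.4]{FV15} use the boosting lemma to show that only $O(\log(1/\delta)/\alpha)$ indices $i$ satisfy $\Pr[|\partial_i f|\ge\alpha]\ge\delta$. Our Lemma~\ref{lem:sum} can be viewed as a moment version of this tail bound.

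The idea of controlling derivatives through a sparser distribution thus comes from these two papers. Writing a random set as a union of independent sparser ones is also classical \citep[see, e.g.,][]{BT87}, and for indicator functions \eqref{eq:two} is a special case of the boosting lemma. Our contribution is to apply this device directly to the second moment of a derivative. Two samples then suffice, and no thresholds, union bounds or iteration are needed.

Juntas of size $O(1/\eps^2)$ were known for the subclass of coverage functions \citep{FK14}. To our knowledge this bound is new for general submodular functions. The bound with the logarithm is the one quoted by \citet{PY26}, and the one that \citet{HP26} extend to $k$-submodular functions.

\section{Preliminaries}
\label{sec:prelims}

Norms always refer to the uniform distribution: $\|f\|_2^2=2^{-n}\sum_{x\in\zon}f(x)^2$. For $x,y\in\zon$, the order $x\le y$, the OR $x\vee y$ and the complement $\neg x$ are taken coordinatewise.

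\mintitle{Submodularity:}
Write $x_{i\leftarrow b}$ for the result of overwriting $x_i$ with $b$. The {\em discrete derivative} $\partial_i f(x)=f(x_{i\leftarrow1})-f(x_{i\leftarrow0})$ does not depend on $x_i$. We use submodularity in its diminishing-returns form: $f$ is {\em submodular} if $\partial_i f(x)\ge\partial_i f(y)$ for all $i$ and all $x\le y$.

\mintitle{Decision Trees:}
A decision tree queries one variable at each internal node and outputs a real constant at each leaf. Its {\em depth} is the largest number of queries on a path. Its {\em rank} \citep{EH89} is $0$ if it is a single leaf. If the two subtrees of the root have ranks $r_0$ and $r_1$, the rank is $\max\{r_0,r_1\}$ when these differ and $r_0+1$ when they agree. The rank is therefore at most the depth. A {\em $k$-junta} is a function of at most $k$ of the variables. Querying all of them computes it by a tree of depth at most $k$.

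\mintitle{Fourier Analysis:}
Expand $f=\sum_{S\subseteq[n]}\hat f(S)\chi_S$ in the orthonormal basis $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. For $J\subseteq[n]$, let $f_J(x)$ be the average of $f$ over the points that agree with $x$ on $J$. Then $f_J=\sum_{S\subseteq J}\hat f(S)\chi_S$ and $\partial_i f=-2\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}}$. Parseval's identity gives a standard form of the Efron--Stein inequality:
\begin{equation}
\label{eq:average}
\|f-f_J\|_2^2=\sum_{S\not\subseteq J}\hat f(S)^2\le\sum_{i\notin J}\sum_{S\ni i}\hat f(S)^2=\frac14\sum_{i\notin J}\|\partial_i f\|_2^2 .
\end{equation}

\section{Approximation of Submodular Functions by Shallow Decision Trees}
\label{sec:proof}

We begin with the bound on the derivatives, which is the only place where submodularity is needed.

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $g_i=\max\{\partial_i f,0\}$. This function is non-negative and non-increasing, and it does not depend on the $i$-th coordinate. For every $y\in\zon$,
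\begin{equation}
\label{eq:drop}
\sum_{i=1}^n y_i\,g_i(y)\le1 .
\end{equation}
Indeed, start at $y$ and set to $0$, one at a time, the coordinates $i$ with $y_i\,g_i(y)>0$. When coordinate $i$ is changed, the current point $w$ satisfies $w\le y$, so $f$ drops by $\partial_i f(w)\ge\partial_i f(y)=g_i(y)$. The total drop is at most $1$, which proves \eqref{eq:drop}.

Now draw $y,z\in\zon$ with all $2n$ bits independent, each equal to $1$ with probability $p=1-1/\sqrt2$. Since $(1-p)^2=1/2$, the point $y\vee z$ is uniform. The non-negative number $g_i(y\vee z)$ is at most $g_i(y)$ and at most $g_i(z)$, so
\begin{equation}
\label{eq:two}
\|g_i\|_2^2=\E\big[g_i(y\vee z)^2\big]\le\E\big[g_i(y)\,g_i(z)\big]=\big(\E[g_i(y)]\big)^2 .
\end{equation}
Take square roots and sum over $i$. As $y_i$ is independent of $g_i(y)$, inequality \eqref{eq:drop} yields
$$
\sum_{i=1}^n\|g_i\|_2\le\sum_{i=1}^n\E[g_i(y)]=\frac1p\,\E\Big[\sum_{i=1}^n y_i\,g_i(y)\Big]\le\frac1p=2+\sqrt2 .
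$$

The function $x\mapsto f(\neg x)$ has derivatives $-\partial_i f(\neg x)$, so it is submodular too. Applied to it, the bound just proved gives $\sum_i\|h_i\|_2\le2+\sqrt2$ for $h_i=\max\{-\partial_i f,0\}$. Since $\partial_i f=g_i-h_i$, the triangle inequality completes the proof.
\end{proof}

Next we choose the variables to be queried.

\begin{proof}[Proof of Theorem~\ref{th:junta}]
If $k\ge n$, take $J=[n]$. Otherwise put $a_i=\|\partial_i f\|_2$ and let $J$ consist of $k$ indices with the largest $a_i$. Let $A=\sum_{i\in J}a_i$ and $B=\sum_{i\notin J}a_i$. Every $i\notin J$ has $a_i\le A/k$. By \eqref{eq:average} and Lemma~\ref{lem:sum},
\[
\|f-f_J\|_2^2\le\frac14\sum_{i\notin J}a_i^2\le\frac{AB}{4k}\le\frac{(A+B)^2}{16k}\le\frac{(4+2\sqrt2)^2}{16k}=\frac{3/2+\sqrt2}{k}<\frac3k . \qedhere
\]
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{th:main}]
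If $\eps>1$, a single leaf labeled $0$ suffices. Otherwise apply Theorem~\ref{th:junta} with $k=\lceil3/\eps^2\rceil\le4/\eps^2$. Let $T$ query the variables in $J$ and output $f_J$. Then $\|f-T\|_2\le\eps$, and both the depth and the rank of $T$ are at most $4/\eps^2$.
\end{proof}

\section{Applications}
\label{sec:applications}

\citet{FKV13} deduce from their theorem that $f$ has an approximation with few variables, low degree and small spectral $\ell_1$ norm. We obtain all three properties, with $4/\eps^2$ variables in place of their $2^{O(1/\eps^2)}$. As in \citet{FV16}, the approximating function is itself submodular.

\begin{corollary}
\label{cor:consequences}
For every submodular $f:\zon\to[0,1]$ and every $\eps\in(0,1]$, there is a submodular $h:\zon\to[0,1]$ with $\|f-h\|_2\le\eps$ that depends on at most $4/\eps^2$ variables. In particular, $h$ has degree at most $4/\eps^2$ and $\sum_S|\hat h(S)|\le2^{2/\eps^2}$.
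\end{corollary}

\begin{proof}
Take $h=f_J$ from the proof of Theorem~\ref{th:main}. It is an average of restrictions of $f$, so it is submodular and takes values in $[0,1]$. Its Fourier expansion involves only subsets of $J$. Hence its degree is at most $|J|$, and $\sum_S|\hat h(S)|\le2^{|J|/2}\|h\|_2\le2^{2/\eps^2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

Linear functions already show that the rate $1/k$ in Theorem~\ref{th:junta} is the right one, even for adaptive queries. The example is folklore; for juntas see \citet[Lemma 5.1]{FV16}.

\begin{fact}
Let $k\ge1$, $n=2k$ and $f(x)=\frac1n\sum_{i=1}^n x_i$. Then $f$ is submodular with values in $[0,1]$, and every decision tree $T$ of depth at most $k$ has $\|f-T\|_2^2\ge1/(16k)$.
\end{fact}

\begin{proof}
The derivatives of $f$ are constant, so $f$ is submodular. Conditioned on reaching a given leaf, the unqueried variables are independent and uniform, and there are at least $k$ of them. The conditional variance of $f$ is thus at least $k/(4n^2)=1/(16k)$. No constant has mean squared error below the variance, and averaging over the leaves gives the claim.
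\end{proof}

Thus the depth and the number of variables needed for $\ell_2$-error $\eps$ are both $\Theta(1/\eps^2)$ in the worst case, as $\eps\to0$.

\end{document}
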